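# Multi-step ahead prediction for rough non-parametric autoregressions: lower bounds, optimal rates and the cost of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a non-parametric autoregression of order $p$ can be predicted a fixed number $k$ of steps ahead from $T$ observations. The mean and volatility functions are bounded and $\beta$-Hölder, $0<\beta\le1$. The innovation density is a reference density times a $\gamma$-Hölder factor bounded away from zero and infinity, $0\le\gamma\le1$. The reference is Student with more than five degrees of freedom, or normal with a restricted volatility range. The minimax rate is $T^{-\rho_k}$, where
$$\rho_k=\min\Big\{\frac{\beta}{2\beta+p},\ \frac{\beta^k+\gamma(\beta+\dots+\beta^{k-1})}{2\beta\gamma+p}\Big\},$$
up to a logarithmic factor at no more than one horizon. This rate governs the $L_2$ and $L_1$ optimal predictors, and the coverage error of one-sided prediction bounds given the data. The one-step rate survives at every horizon if and only if $\gamma\ge p(1-\beta)/(p+2\beta^2)$. For $p=1$, $k=2$ and $\beta+\gamma<1$, in the homoscedastic model with normal reference, the forward bootstrap and the direct kernel predictor both miss the attainable pointwise rate by a power of $T$, for all deterministic bandwidths between $T^{-1+\varepsilon}$ and $T^{-\varepsilon}$.

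## 1 Introduction

In a non-linear time series, the best forecast two or more steps ahead depends on the law of the innovations as well as on the regression function. It is natural to ask whether this makes multi-step prediction statistically harder than one-step prediction. We study this question for the model
$$X_t=m(\mathbf X_{t-1})+\sigma(\mathbf X_{t-1})\epsilon_t,\qquad \mathbf X_{t}=(X_{t},\dots,X_{t-p+1});\tag{1}$$
here the $\epsilon_t$ are i.i.d. with mean zero and density $f$, and $\epsilon_t$ is independent of the past. We observe $\mathbf X_0,X_1,\dots,X_T$. The targets are
$$m_k(x)=\mathbb E(X_{T+k}\mid \mathbf X_T=x)\quad\text{and}\quad F_k(y\mid x)=\mathbb P(X_{T+k}\le y\mid \mathbf X_T=x).$$

Several methods are available. The *direct* predictor smooths $X_{t+k}$ against $\mathbf X_t$. The *multistage* predictor of Chen (1996) and Chen, Yang and Hafner (2004) smooths one step at a time; for smooth models it has a smaller asymptotic error than the direct predictor, at the same rate. For parametric models, Guo, Bai and An (1999) and Müller, Schick and Wefelmeyer (2006) propagate residuals through the fitted model.

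Politis and Wu (2023), building on Franke, Kreiss and Mammen (2002) and Pan and Politis (2016), carry this last idea to model (1) through the *forward bootstrap*. They assume that $m$, $\sigma$ and $f$ are twice continuously differentiable, and prove consistency of the predictive distribution. Their pertinence analysis scales the $k$-step estimation error by the same factor as the one-step error.

In this paper we ask how far the smoothness assumptions can be lowered before *no* method keeps the one-step rate, and what the best rate is after that. Let $m$ and $\sigma$ be $\beta$-Hölder and let $f$ be $\gamma$-Hölder, in the sense of assumptions B1–B3 of Section 3. Put
$$s_1=\beta,\qquad s_{k+1}=\beta(s_k+\gamma),\qquad \rho_k=\min\Big\{\frac{\beta}{2\beta+p},\frac{s_k}{2\beta\gamma+p}\Big\},\qquad \gamma^*=\frac{p(1-\beta)}{p+2\beta^2}.\tag{2}$$
We show that $\rho_k$ is the minimax exponent at horizon $k$. For $k=1$ it is the regression exponent of Stone (1982). If $\gamma<\gamma^*$, then from some horizon onward each extra step costs a further power of $T$. This happens although the process is uniformly ergodic, and even if $f$ is known.

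**Remark.** Informally, suppose $f$ has a ripple of wavelength $d$ and height $d^\gamma$. An error of size $d$ in $m(\mathbf X_T)$ changes the phase of this ripple in the law of $X_{T+1}$. If $m$ also oscillates at wavelength $d$, with height $d^\beta$, the two resonate and the two-step forecast moves by $d^{\beta+\gamma}$. A second ripple, of wavelength $d^\beta$, passes the effect on to the third step, and so forth. Our lower bound makes this cascade rigorous.

Some ingredients have precedents. Products of Hölder exponents appear in regression on composite functions (Juditsky, Lepski and Tsybakov, 2009; Schmidt-Hieber, 2020), where intermediate values are not observed. Our predictor uses the backward recursion of Chen, Yang and Hafner (2004). It spends fewer observations on finer scales, as multilevel Monte Carlo does (Giles, 2008).

The closest estimator is that of Tang and Yang (2025), who regress wavelet coefficients of the response on the covariate with i.i.d. data. Their minimax rate contains the term $T^{-a/(2a+p)}$, where $a$ is the smoothness of the conditional density in the covariate. Here $a=\beta\gamma$, and the structure of (1) gives a strictly faster rate whenever $\gamma<1$. He and Yang (2026) obtain minimax rates for calibrating a given multi-step score, where the horizon enters through overlapping score windows. To our knowledge, the exponents $\rho_k$ and the threshold $\gamma^*$ are new.

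Section 2 describes the predictor. Section 3 states the lower bound, the matching upper bound and the comparison with existing methods. Section 4 tabulates some exponents, and Section 5 concludes. Proofs are in Appendix A.

## 2 Non-parametric multi-level prediction

Let $|x|$ be the maximum norm, and write $z\oplus x=(z,x_1,\dots,x_{p-1})$. Let $q_x$ be the density of $X_t$ given $\mathbf X_{t-1}=x$. Throughout, $\phi$ is either the identity or an indicator $1_{(-\infty,y]}$. The functions $g_j(x)=\mathbb E(\phi(X_{T+j})\mid\mathbf X_T=x)$ satisfy
$$g_1(x)=\int\phi(z)q_x(z)\,dz,\qquad g_j(x)=\int g_{j-1}(z\oplus x)\,q_x(z)\,dz.\tag{3}$$
Thus $g_k$ is $m_k$ or $F_k(y\mid\cdot)$. Fine features of $q_x$ change faster with $x$ than coarse ones, so we estimate each scale of $q_x$ with its own bandwidth.

### 2.1 Algorithm for point prediction

Take an orthonormal basis $\{\psi_{li}:l\ge0,\ i\in\mathbb Z\}$ of compactly supported $C^1$ wavelets (Daubechies, 1992). Level $0$ consists of the scaling functions, and functions of level $l\ge1$ have integral zero. Dilate the basis so that supports at level $l$ have length at most $r_l=2^{-l}$. Write $\Pi_l(z,u)=\sum_i\psi_{li}(z)\psi_{li}(u)$, and use $\Pi_l$ also for the projection with this kernel.

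The inputs are $\beta$, $\gamma$ and a lower envelope $w_0$ of the transition densities, given in Lemma 3.1. If $\beta+\gamma\ge1$, we first replace $\gamma$ by $(\gamma^*+1-\beta)/2$.

**Algorithm 1** (Multi-level estimation of $g_k$).

*Step 1.* Let $n=\lfloor (T-p)/k\rfloor$. Split $\{1,\dots,kn\}$ into consecutive blocks $B_1,\dots,B_k$ of length $n$. Put $n_x=n\prod_{i=1}^pw_0(x_i)$. If $n_x<1$, set $\widehat g_j(x)=0$ for all $j$. The remaining steps concern $n_x\ge1$.

*Step 2.* Let $J$ be the largest $l$ with $r_l\ge r_*:=n_x^{-\beta/(2\beta\gamma+p)}$. For $0\le l\le J$ put
$$h_l=\big(r_l^{2-2\gamma}/n_x\big)^{1/(2\beta+p)},\qquad N_l=n_xh_l^p,\qquad b_l=\lceil N_l/(4p)\rceil .$$
Let $V_{jl}(x)$ consist of the first $b_l$ times $t\in B_j$ with $|\mathbf X_{t-1}-x|\le h_l$, or of all such times if there are fewer.

*Step 3.* Set $\widehat g_1(x)=b_0^{-1}\sum_{t\in V_{10}(x)}\phi(X_t)$.

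*Step 4.* For $j=2,\dots,k$ set
$$\widehat q_j(z\mid x)=\sum_{l=0}^J\frac1{b_l}\sum_{t\in V_{jl}(x)}\Pi_l(X_t,z),\qquad \widehat g_j(x)=\int\widehat g_{j-1}(z\oplus x)\,\widehat q_j(z\mid x)\,dz.$$

We denote the output by $\widehat m_k(x)$ or $\widehat F_k(y\mid x)$, according to the choice of $\phi$. The $L_2$ point prediction is $\widehat m_k(\mathbf X_T)$.

### 2.2 Algorithm for prediction bounds

Since $\widehat q_j$ can be negative, $\widehat F_k$ need not be monotone. We therefore invert it by rearrangement.

**Algorithm 2** (Prediction bound of level $\alpha\in(0,1)$).

*Step 1.* Fix $Y$ such that $F_k(-Y\mid x)\le\alpha/2$ and $F_k(Y\mid x)\ge(1+\alpha)/2$ for all $x$ and all models under consideration. Lemma 3.1 provides such a constant.

*Step 2.* Return $\widehat U(\mathbf X_T)$, where $\widehat U(x)=-Y+\int_{-Y}^Y1\{\widehat F_k(y\mid x)<\alpha\}\,dy$.

The choice $\alpha=1/2$ gives the $L_1$ point prediction. Two such bounds give an equal-tailed prediction interval.

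## 3 Asymptotic properties

Write $\|g\|_s=\sup|g|+\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^s$. Fix $0<\beta\le1$, $0\le\gamma\le1$, $L\ge2$ and $0<\sigma_-\le1\le\sigma_+$. Let $\mathcal P$ be the class of models (1) that satisfy:

- **B1.** $\|m\|_\beta\le L$, $\|\sigma\|_\beta\le L$ and $\sigma_-\le\sigma\le\sigma_+$.
- **B2.** $f=\eta f_0$, where $\eta\ge1/L$ and $\|\eta\|_\gamma\le L$.
- **B3.** The fixed reference density $f_0$ is Student with $\nu>5$ degrees of freedom, or it is standard normal and $\sigma_+^2<\frac32\sigma_-^2$.

For $\gamma=0$, B2 asks for no continuity at all. We do not normalise the variance of $\epsilon_t$, since only the product $\sigma\epsilon_t$ matters. The initial state $\mathbf X_0$ either has a fixed law or has the stationary law.

The horizon $k$ is fixed. Constants $c,C>0$ may depend on the class, $k$, $\alpha$ and the wavelet basis, but not on $T$ or on the individual model.

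For $\theta=(\mu,\varsigma)\in\Theta=[-L,L]\times[\sigma_-,\sigma_+]$, put $q_\theta(z)=\varsigma^{-1}f((z-\mu)/\varsigma)$. Thus $q_x$ corresponds to $\theta=(m(x),\sigma(x))$.

**Lemma 3.1.** *Under B1–B3 there are bounded, positive, continuous functions $w_0\le1$, $w_1$, $w_2$ with $\int w_2w_0^{-2/3}<\infty$ such that, for $\theta\in\Theta$ and $|u-z|\le1$,*
$$w_0(z)\le q_\theta(u)\le\frac{w_1(z)}{1+|z|},\qquad |q_\theta(u)-q_\theta(z)|\le\frac{w_1(z)}{1+|z|}|u-z|^\gamma,\qquad w_1(u)\le w_2(z).$$

In particular, given the data up to time $t-p$, the density of $\mathbf X_t$ lies between $\prod_i w_0(x_i)$ and $\prod_i w_1(x_i)$. Hence the process is uniformly ergodic, uniformly over $\mathcal P$.

### 3.1 On the lower bound

The first theorem applies to every procedure, including randomised ones such as the bootstrap.

**Theorem 3.1.** *Under B1–B3, fix $k\ge1$ and $\alpha\in(0,1)$. There is $c>0$ such that, for all large $T$, every predictor $\widetilde X$ and every prediction bound $\widetilde U$ satisfy*
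$$\sup_{\mathcal P}\mathbb P\big(|\widetilde X-m_k(\mathbf X_T)|\ge cT^{-\rho_k}\big)\ge c,\qquad \sup_{\mathcal P}\mathbb P\big(|F_k(\widetilde U\mid\mathbf X_T)-\alpha|\ge cT^{-\rho_k}\big)\ge c.$$
*The suprema may be restricted to $\sigma\equiv1$ and to one known innovation density, which may depend on $T$.*

Here $F_k(\widetilde U\mid\mathbf X_T)$ is the coverage of $(-\infty,\widetilde U]$ given the data. Since $F_k(\cdot\mid x)$ has a bounded density, the same lower bound holds for estimating its $\alpha$-quantile $U(x)$. This includes the $L_1$ optimal predictor.

### 3.2 On attaining the lower bound

Call a horizon $k\ge2$ *borderline* if the two entries of the minimum in (2) are equal. If $\beta+\gamma\ge1$, there is no such horizon and $\rho_k=\rho_1$ for all $k$. If $\beta+\gamma<1$, then $s_k$ decreases strictly to $\beta\gamma/(1-\beta)$, so there is at most one. Put $\Lambda_T=\log T$ if $k$ is borderline and $\Lambda_T=1$ otherwise.

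**Theorem 3.2.** *Under B1–B3, fix $k\ge1$ and $\alpha\in(0,1)$. For all large $T$, uniformly over $\mathcal P$, Algorithms 1 and 2 satisfy*
$$\mathbb E\big(\widehat m_k(\mathbf X_T)-m_k(\mathbf X_T)\big)^2\le C\Lambda_T^2T^{-2\rho_k},$$
$$\mathbb E\big|\widehat U(\mathbf X_T)-U(\mathbf X_T)\big|+\mathbb E\big|F_k(\widehat U(\mathbf X_T)\mid\mathbf X_T)-\alpha\big|\le C\Lambda_TT^{-\rho_k}.$$
*Both bounds also hold with $\mathbf X_T$ replaced by a fixed $x$, uniformly on any given compact set.*

The first expectation is the amount by which the mean squared prediction error exceeds that of the oracle predictor. Comparing the two entries in (2) gives the following.

**Corollary 3.1.** *Under B1–B3, the one-step rate $T^{-\beta/(2\beta+p)}$ is attainable at every fixed horizon if and only if $\gamma\ge\gamma^*$. If $\gamma<\gamma^*$, it is lost by a power of $T$ exactly at the horizons $k\ge2$ with $s_{k-1}<(1-\gamma)p/(2\beta+p)$, and*
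$$\rho_k\downarrow\frac{\beta\gamma}{(1-\beta)(2\beta\gamma+p)}\quad\text{as }k\to\infty .$$

Take $\gamma=0$. If $m$ and $\sigma$ are Lipschitz, no horizon costs anything in rate. For every $\beta<1$, however, $\rho_k=\beta^k/p$ for large $k$, and no polynomial rate is valid at all horizons.

### 3.3 On the forward bootstrap and direct prediction

Let $p=1$ and $k=2$, let $f_0$ be normal, and let $\sigma\equiv1$ be known. Let $K$ be a Lipschitz symmetric probability density that is positive on $(-1,1)$ and zero elsewhere. Write $K_t(x)=K((x-X_t)/h)$, with the convention $0/0=0$ in all ratios.

Let $\widehat m(x)$ be the estimator $\sum_tK_t(x)X_{t+1}/\sum_tK_t(x)$, truncated at $\pm C_m$ for a constant $C_m\ge L$. Let $\hat\epsilon_t$ be the centred fitted residuals, or the centred predictive (delete-one) residuals. The forward bootstrap $L_2$ predictor of Politis and Wu (2023), computed without Monte Carlo error, and the direct predictor are
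$$\widehat m_2^{\rm FB}(x)=\frac1T\sum_{t=1}^T\widehat m\big(\widehat m(x)+\hat\epsilon_t\big),\qquad \widehat m_2^{\rm D}(x)=\frac{\sum_{t\le T-2}K_t(x)X_{t+2}}{\sum_{t\le T-2}K_t(x)}.$$

**Theorem 3.3.** *In this setting, let $\beta+\gamma<1$. Let $h$ be any deterministic sequence with $T^{-1+\varepsilon}\le h\le T^{-\varepsilon}$ for some $\varepsilon>0$. Then*
$$\liminf_{T\to\infty}\ T^{2s_2/(2\beta+1)}\sup_{\mathcal P}\sup_{x\in[0,1]}\mathbb E\big(\widehat m_2^{\rm FB}(x)-m_2(x)\big)^2>0,$$
$$\liminf_{T\to\infty}\ T^{2s_2/(2s_2+1)}\sup_{\mathcal P}\sup_{x\in[0,1]}\mathbb E\big(\widehat m_2^{\rm D}(x)-m_2(x)\big)^2>0.$$

Since $\beta\gamma<s_2<\beta$, we have
$$\frac{s_2}{2\beta+1}<\frac{s_2}{2s_2+1}<\rho_2 .$$
So Algorithm 1 improves on both methods by a power of $T$. Neither under-smoothing nor predictive residuals remove the gap. For $\gamma^*\le\gamma<1-\beta$, two-step prediction is no harder than one-step prediction, and the loss is due entirely to the method.

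## 4 Numerical illustration

The table evaluates (2) for $p=1$. Its last two columns are the ceilings that Theorem 3.3 places on the two-step exponents of the existing methods. An asterisk marks a borderline horizon.

| $\beta$ | $\gamma$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\lim_k\rho_k$ | Direct, $k=2$ | Bootstrap, $k=2$ |
|---|---|---|---|---|---|---|---|---|
| 1/2 | 1/3 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 | 5/22 | 5/24 |
| 1/2 | 1/4 | 1/4 | 1/4 | 1/4\* | 9/40 | 1/5 | 3/14 | 3/16 |
| 1/2 | 0 | 1/4 | 1/4\* | 1/8 | 1/16 | 0 | 1/6 | 1/8 |
| 1/3 | 0 | 1/5 | 1/9 | 1/27 | 1/81 | 0 | 1/11 | 1/15 |

The first row sits at the threshold $\gamma=\gamma^*$. In the last row, the second step is already harder than the first.

## 5 Conclusions

Under B1–B3, the smoothness of the innovation density has no effect on the one-step minimax rate, but it decides whether that rate persists. We have found the exact exponent at each fixed horizon and the exact threshold for persistence.

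The results have limits. A factor $\log T$ separates the bounds at a borderline horizon, and Algorithm 1 uses the parameters of the class. Theorem 3.3 covers only the first-order, two-step, homoscedastic case. The coverage lower bound concerns each tail given the data, and says nothing about coverage averaged over samples. Finally, the losses require $\beta<1$, so they do not contradict the theorems of Politis and Wu (2023).

## References

Chen, R. (1996). A nonparametric multi-step prediction estimator in Markovian structures. *Statistica Sinica*, 6:603–615.

Chen, R., Yang, L., and Hafner, C. (2004). Nonparametric multistep-ahead prediction in time series analysis. *Journal of the Royal Statistical Society, Series B*, 66:669–686.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Franke, J., Kreiss, J.-P., and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series. *Bernoulli*, 8:1–37.

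Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617.

Guo, M., Bai, Z., and An, H. Z. (1999). Multi-step prediction for nonlinear autoregressive models based on empirical distributions. *Statistica Sinica*, 9:559–570.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Juditsky, A. B., Lepski, O. V., and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics*, 37:1360–1404.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2006). Efficient prediction for linear and nonlinear autoregressive models. *Annals of Statistics*, 34:2496–2533.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *Journal of Statistical Planning and Inference*, 177:1–27.

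Politis, D. N. and Wu, K. (2023). Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48:1875–1897.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Tang, R. and Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs

### A.1 Preliminaries

**Proof of Lemma 3.1.** In the Student case take $w_0=c(1+|z|)^{-\nu-1}$, and let $w_1,w_2$ be large multiples of $(1+|z|)^{-\nu}$. In the normal case take $w_0=c\exp\{-z^2/(2\sigma_-^2)-C|z|\}$, and let $w_1,w_2$ have the form $C\exp\{-z^2/(2\sigma_+^2)+C|z|\}$. The inequalities follow from B2 and the mean value theorem applied to $f_0$. The integral is finite by B3. ∎

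We use the following standard properties of the wavelet basis.

- Each point lies in boundedly many supports at each level.
- $\|\psi_{li}\|_{L_1}\le r_l^{1/2}$ and $\sup|\psi_{li}|+\|\psi_{li}'\|_{L_1}\le Cr_l^{-1/2}$.
- The kernels of $\Pi_l$ and of $\Pi_{\le l}=\Pi_0+\dots+\Pi_l$ are bounded by $Cr_l^{-1}1\{|z-u|\le r_l\}$.
- $\Pi_{\le l}$ reproduces constants.

Consequently, for functions $H$ on $\mathbb R$,
$$|\Pi_lH|\le C\|H\|_sr_l^s,\qquad \int\big\{(\Pi_lH)^2+(\Pi_{\le l}H)^2\big\}w_1\le C\int H^2w_2.\tag{A.1}$$
If $\|H\|_s<\infty$ with $s>0$, then $\Pi_{\le l}H\to H$ uniformly. Hence $\int Hq_\theta=\sum_l\int(\Pi_lH)(\Pi_lq_\theta)$.

**Lemma A.1.** *Suppose $\beta+\gamma<1$ or $(\beta,\gamma)=(1,0)$. For $\theta,\theta'\in\Theta$, $l\ge0$ and $1\le j\le k$, uniformly in $\phi$,*
$$|\Pi_lq_\theta|\le Cr_l^\gamma w_1,\qquad |\Pi_l(q_\theta-q_{\theta'})|\le Cr_l^{\gamma-1}|\theta-\theta'|\,w_1,\tag{A.2}$$
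$$\Big|\int H(q_\theta-q_{\theta'})\Big|\le C\|H\|_{s_j}|\theta-\theta'|^{s_j+\gamma},\qquad \|g_j\|_{s_j}\le C.\tag{A.3}$$

*Proof.* Fix $z$ and a basis function $\psi$ of level $l$ whose support contains $z$. Lemma 3.1 gives $|\int\psi q_\theta|\le r_l^{1/2+\gamma}w_1(z)$; for $l\ge1$, first subtract $q_\theta(z)$ from $q_\theta$.

The partial derivatives of $\int\psi q_\theta=\mathbb E\psi(\mu+\varsigma\epsilon_1)$ are
$$\int\psi'(u)q_\theta(u)\,du\quad\text{and}\quad\int\psi'(u)\frac{u-\mu}{\varsigma}q_\theta(u)\,du .$$
Since $\int\psi'=0$, we may subtract from the factor multiplying $\psi'$ its value at $z$. Both derivatives are then bounded by $Cr_l^{\gamma-1/2}w_1(z)$. Multiplying by $\psi(z)$ and summing over $\psi$ gives (A.2).

Put $\delta=|\theta-\theta'|$. If $\beta+\gamma<1$, then $0<s_j+\gamma<1$. By (A.1) and (A.2), the integral in (A.3) is at most
$$C\|H\|_{s_j}\sum_lr_l^{s_j+\gamma}\min(1,\delta/r_l)\le C\|H\|_{s_j}\delta^{s_j+\gamma}.$$
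If $(\beta,\gamma)=(1,0)$, then $s_j=1$, and the bound is immediate from $\int Hq_\theta=\mathbb EH(\mu+\varsigma\epsilon_1)$.

Finally, $\theta\mapsto\int\phi q_\theta$ is Lipschitz, because $(1+|u|)f(u)$ is bounded. So $\|g_1\|_\beta\le C$. If $\|g_j\|_{s_j}\le C$, then (3) gives
$$|g_{j+1}(x)-g_{j+1}(x')|\le C|x-x'|^{\beta(s_j+\gamma)}+C|x-x'|^{s_j}.$$
As $g_{j+1}$ is bounded and $s_{j+1}\le s_j$, the induction is complete. ∎

### A.2 Proof of Theorem 3.1

Take $\sigma\equiv1$ and $\kappa=1/(5k)$. In this proof $\phi$ is the identity or $1_{(-\infty,y]}$ with $|y|\le Y$. All estimates are uniform in these $\phi$.

**Step 1: a family of models.** Consider a baseline model with a density $f$ satisfying B2 and a mean function $m^\circ(x_1)$, where $\|m^\circ\|_\beta\le1$. Define
$$G_0=\phi,\qquad \Psi_j(\mu)=\int G_{j-1}(z)f(z-\mu)\,dz,\qquad G_j=\Psi_j\circ m^\circ .$$
In the baseline model, $g_j(x)=G_j(x_1)$.

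Fix $\tau\in(0,1]$, and let $h\to0$ with $\tau/h$ an integer. Partition $Q=[0,\tau]^p$ into cubes of side $h$. Let $Q_i$ be the cube of side $h/2$ concentric with the $i$-th cube. Choose $\chi_i$ with values in $[0,1]$ and Lipschitz constant $4/h$, equal to $1$ on $Q_i$ and to $0$ outside the $i$-th cube.

For each binary vector $\xi$ put
$$m^\xi(x)=m^\circ(x_1)+a\sum_i\xi_i\chi_i(x),\qquad a=\kappa h^\beta .$$
Then $\|m^\xi\|_\beta\le1+5\kappa\le L$.

Let $P_\xi$ and $P_\circ$ be the transition operators, and let $g_k^\xi$ be the target under $m^\xi$. Telescoping gives
$$g_k^\xi-G_k=\sum_{j=1}^kP_\xi^{k-j}(P_\xi-P_\circ)G_{j-1},\qquad (P_\xi-P_\circ)G_{j-1}=\Psi_j\circ m^\xi-\Psi_j\circ m^\circ .$$
The last function vanishes outside $Q$. It is bounded by
$$\Omega_j=\sup\{|\Psi_j(\mu+u)-\Psi_j(\mu)|:|\mu|\le1,\ 0\le u\le a\}.$$
For $j<k$ we have $P_\xi^{k-j}1_Q\le C_1\tau$, where $C_1=\sup w_1$. Hence $|g_k^\xi-\Psi_k\circ m^\xi|\le C_1\tau\sum_{j<k}\Omega_j$.

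**Step 2: reduction to testing.** Suppose that, for some $\Delta=\Delta_T\to0$,
$$\inf_{z\in[0,\tau]}|\Psi_k(m^\circ(z)+a)-\Psi_k(m^\circ(z))|\ge\Delta,\qquad C_1\tau\sum_{j<k}\Omega_j\le\frac\Delta4,\qquad (1+Th^p)\mathcal K\le C,\tag{A.4}$$
where $\mathcal K=\sup_{|u|\le a}\mathrm{KL}(f(\cdot-u),f)$. We show, by Assouad's method, that each of the two errors is at least $\Delta/4$ with probability at least $c$ under some $\xi$.

Let $\xi,\xi'$ differ only in coordinate $i$. By Step 1, $|g_k^\xi-g_k^{\xi'}|\ge\Delta/2$ on $Q_i$. Let $E_\xi$ be the event that the error, measured under model $\xi$, is at least $\Delta/4$. Then
$$\{\mathbf X_T\in Q_i\}\subset E_\xi\cup E_{\xi'}.$$
For $\widetilde X$, this follows with $\phi$ the identity. For $|\widetilde U|\le Y$, take $y=\widetilde U$. For $|\widetilde U|>Y$, the coverage error is at least $\min(\alpha,1-\alpha)/2$ under both models.

For $t\ge p$, the state $\mathbf X_t$ lies in the $i$-th cube with probability at most $Ch^p$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data up to time $T-p$ is at most $C+(p+CTh^p)\mathcal K\le C$. The first constant covers a stationary start, whose density lies between $\prod w_0$ and $\prod w_1$.

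Now use $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). Under both models, the conditional density of $\mathbf X_T$ given the data up to $T-p$ is at least $c$ on $Q$. Therefore
$$\mathbb P_\xi(E_\xi,\mathbf X_T\in Q_i)+\mathbb P_{\xi'}(E_{\xi'},\mathbf X_T\in Q_i)\ge ch^p .$$
Summing over $i$ and averaging over $\xi$ gives $\max_\xi\mathbb P_\xi(E_\xi)\ge c\tau^p$.

It remains to verify (A.4) with $\Delta$ of the order of each of the two rates in (2). Both reference densities satisfy $\int(f_0(z-u)-f_0(z))^2/f_0(z)\,dz\le Cu^2$ for $|u|\le1$. Also
$$|f(z-u)-f(z)|\le L|u|^\gamma f_0(z)+L|f_0(z-u)-f_0(z)|.$$
Bounding $\mathrm{KL}$ by $\chi^2$ gives $\mathcal K\le Ca^{2\gamma}$ in general, and $\mathcal K\le Ca^2$ if $f=f_0$.

**Step 3: the first rate.** Take $f=f_0$, $m^\circ=\frac14\tanh$ and $h\asymp T^{-1/(2\beta+p)}$. Then $\Psi_1'(\mu)$ equals $1$ or $-f_0(y-\mu)$, and
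$$\Psi_{j+1}'(\mu)=\int\Psi_j'(m^\circ(\mu+u))\,(m^\circ)'(\mu+u)f_0(u)\,du .$$
By induction, $\Psi_j'$ has constant sign and $c\le|\Psi_j'|\le C$ on $[-2,2]$. So (A.4) holds for a small constant $\tau$, with $\Delta=ca\asymp T^{-\beta/(2\beta+p)}$.

This proves the theorem if $k=1$ or $\beta+\gamma\ge1$.

**Step 4: the cascade.** Let $k\ge2$ and $\beta+\gamma<1$. Take $\tau=1$ and $h\asymp T^{-1/(2\beta\gamma+p)}$. Define scales by
$$d_{k+1}=h,\qquad d_j=d_{j+1}^\beta\quad(1\le j\le k).$$
They all tend to zero, and $d_{j+1}/d_j\to0$. Let $I_j$ be the longest subinterval of $[j,j+1]$ with endpoints in $2\pi d_{j+1}\mathbb Z$. Set
$$m^\circ(z)=\kappa\sum_{j=1}^{k-1}d_j\sin\Big(\frac z{d_{j+1}}\Big)1_{I_j}(z),\qquad f(u)=\frac{f_0(u)}Z\Big\{1+\kappa\sum_{j=2}^kd_j^\gamma\cos\Big(\frac u{d_j}\Big)\Big\}.$$
The normalising constant $Z$ lies in $[0.8,1.2]$ and tends to $1$.

Each summand, with its factor $\kappa$, has Hölder norm at most $3\kappa$, of order $\beta$ in $m^\circ$ and of order $\gamma$ in $f$. Hence $\|m^\circ\|_\beta\le1$ and B2 holds. The density $f$ is even, so its mean is zero. By Lemma A.1 and the Lipschitz continuity of $\Psi_1$,
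$$|\Psi_j(\mu)-\Psi_j(\mu')|\le C|\mu-\mu'|^{s_j/\beta}\ \text{ on }[-2,2],\qquad\|G_j\|_{s_j}\le C.\tag{A.5}$$

Put $S_1(u)=u$, and $S_j(u)=\sin u$ for $j\ge2$. We claim that for $1\le j\le k$, uniformly in $|u|\le1$,
$$\Psi_j(d_ju)-\Psi_j(0)=d_j^{s_j/\beta}\{A_jS_j(u)+o(1)\},\tag{A.6}$$
where $A_j$ does not depend on $T$ and $c\le|A_j|\le C$.

*The case $j=1$.* For the identity, $\Psi_1(\mu)=\mu$ and $A_1=1$. For an indicator, the left side of (A.6) is $-\int_{y-d_1u}^yf$. Integration by parts shows that the cosine terms contribute $O(d_2)=o(d_1)$. So (A.6) holds with $A_1=-f_0(y)$.

*From $j$ to $j+1$.* Write $d=d_{j+1}$, $s=s_j$ and $G=G_j-\Psi_j(0)$. Then $d_j^{s/\beta}=d^s$, and $G$ vanishes outside $\bigcup_iI_i$. We have
$$Z\{\Psi_{j+1}(\mu)-\Psi_j(0)\}=\int G(z)f_0(z-\mu)\,dz+\kappa\sum_{i=2}^kd_i^\gamma R_i(\mu),$$
$$R_i(\mu)=\int G(z)f_0(z-\mu)\cos\Big(\frac{z-\mu}{d_i}\Big)dz .$$
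For integrable $H$, any $\delta>0$ and any phase $v$, a shift by half a period gives
$$\Big|\int H(z)\cos(z/\delta-v)\,dz\Big|\le\frac12\int|H(z+\pi\delta)-H(z)|\,dz.\tag{A.7}$$
With (A.5), this yields $|R_i|\le Cd_i^s$ and $|R_i'|\le Cd_i^{s-1}$.

Let $\mu$ move from $0$ to $du$. The first integral changes by $O(d)$. A term with $i\ne j+1$ changes by at most $Cd_i^{s+\gamma}\min(1,d/d_i)$. Both changes are $o(d^{s+\gamma})$, because $0<s+\gamma<1$ and $d_i/d$ tends to $0$ or $\infty$.

The remaining term is
$$R_{j+1}(du)=\sum_{i=1}^{k-1}\int_{I_i}G(z)f_0(z)\cos(z/d-u)\,dz+O(d).$$
We treat the intervals in three groups.

- If $i>j$, then $|G|\le Cd_i^{s/\beta}=o(d^s)$ on $I_i$, by (A.5).
- If $i<j$, then $G1_{I_i}=\Psi_j(m^\circ1_{I_i})-\Psi_j(0)$, and $m^\circ1_{I_i}$ is Lipschitz with constant at most $d_{i+1}^{\beta-1}$. By (A.5) and (A.7), the integral is at most
$$C(d\,d_{i+1}^{\beta-1})^{s/\beta}+Cd=Cd^s(d/d_{i+1})^{(1-\beta)s/\beta}+Cd=o(d^s).$$
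- If $i=j$, then (A.6) gives $G(z)=d^s\{A_jS_j(\kappa\sin(z/d))+o(1)\}$ on $I_j$. Averaging over periods, the integral equals $d^s\{A_jD_j\sin u+o(1)\}$, where
$$D_j=\int_j^{j+1}f_0(z)\,dz\cdot\frac1{2\pi}\int_0^{2\pi}S_j(\kappa\sin v)\sin v\,dv>0 .$$
There is no term in $\cos u$, since $\int_0^{2\pi}S_j(\kappa\sin v)\cos v\,dv=0$.

As $s+\gamma=s_{j+1}/\beta$, this proves (A.6) for $j+1$, with $A_{j+1}=\kappa A_jD_j$.

*Conclusion.* We have $m^\circ=0$ on $[0,1]$ and $a=\kappa d_k$. So (A.6) gives the first condition in (A.4) with $\Delta=ch^{s_k}$. By (A.5), $\Omega_j=O(h^{s_j})=o(\Delta)$ for $j<k$. Finally, $(1+Th^p)\mathcal K\le C+CTh^{p+2\beta\gamma}\le C$. Since $\Delta\asymp T^{-s_k/(2\beta\gamma+p)}$, the theorem follows. ∎

### A.3 Proof of Theorem 3.2

When $\beta+\gamma\ge1$, the replacement of $\gamma$ in Section 2.1 preserves B2 with $3L$ in place of $L$. It keeps $\rho_k=\rho_1$ and creates no borderline horizon. We may therefore assume that $\beta+\gamma<1$ or $(\beta,\gamma)=(1,0)$. We also assume $n\ge2p$.

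Fix $x$ with $n_x\ge1$. The definitions give $h_l\le1$ and
$$r_l^{\gamma-1}h_l^\beta=N_l^{-1/2}=n_x^{-\beta/(2\beta+p)}\,r_l^{-(1-\gamma)p/(2\beta+p)}.\tag{A.8}$$
The right side increases geometrically in $l$. With $r_*$ in place of $r_l$, it equals $r_*^\gamma\le1$. Hence $\sum_{l\le J}N_l^{-1/2}\le C$.

**Step 1: one level.** Let $\mathcal G$ be generated by the observations before block $B_j$, and write $V=V_{jl}(x)$. Inspect the state at every $p$-th time in the block. There are at least $n/(2p)$ usable inspections. Given the earlier ones, each finds the state within $h_l$ of $x$ with probability at least $h_l^p\prod_iw_0(x_i)$.

The number of visits thus dominates a binomial variable with mean at least $N_l/(2p)$. Chebyshev's inequality gives
$$\mathbb P(|V|<b_l\mid\mathcal G)\le8p/N_l.\tag{A.9}$$

For a $\mathcal G$-measurable function $u$, put $\mathcal E_l(u)=b_l^{-1}\sum_{t\in V}u(X_t)-\int uq_x$. Then
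$$\mathcal E_l(u)=\frac1{b_l}\sum_{t\in V}\Big\{u(X_t)-\int uq_{\mathbf X_{t-1}}\Big\}+\frac1{b_l}\sum_{t\in V}\int u\,(q_{\mathbf X_{t-1}}-q_x)-\Big(1-\frac{|V|}{b_l}\Big)\int uq_x .\tag{A.10}$$
Take $u=\Pi_lH$, with $H$ bounded and $\mathcal G$-measurable. We bound the three terms in turn.

- The event $\{t\in V\}$ is determined at time $t-1$, and $|V|\le b_l$. So the first term is a martingale sum, with conditional second moment at most $b_l^{-1}\int u^2w_1$.
- Since $u=\Pi_lu$, we may apply $\Pi_l$ to $q_{\mathbf X_{t-1}}-q_x$. By (A.2) and (A.8), the second term is at most $CN_l^{-1/2}\int|u|w_1$ in absolute value.
- By (A.9), the third term has conditional second moment at most $8pN_l^{-1}\int u^2w_1$.

As $w_1$ is integrable, we obtain
$$\mathbb E\big(\mathcal E_l(\Pi_lH)^2\mid\mathcal G\big)\le CN_l^{-1}\int(\Pi_lH)^2w_1.\tag{A.11}$$

Now apply (A.10) with $j=1$, $l=0$ and $u=\phi$. The conditional variance of $\phi(X_t)$ is bounded and $\|g_1\|_\beta\le C$. Therefore
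$$\mathbb E(\widehat g_1(x)-g_1(x))^2\le C/N_0=Cn_x^{-2\rho_1}.$$

**Step 2: one horizon.** For $j\ge2$ put $s=s_{j-1}$, $H(z)=g_{j-1}(z\oplus x)$ and $e(z)=(\widehat g_{j-1}-g_{j-1})(z\oplus x)$. The function $e$ is bounded and $\mathcal G$-measurable. We have
$$\widehat g_j(x)-g_j(x)=\Big[\sum_{l\le J}\mathcal E_l(\Pi_lH)-\sum_{l>J}\int(\Pi_lH)(\Pi_lq_x)\Big]+\Big[\sum_{l\le J}\mathcal E_l(\Pi_le)+\int(\Pi_{\le J}e)\,q_x\Big].$$

By Minkowski's inequality, (A.1)–(A.3) and (A.11), the root mean square of the first bracket is at most
$$C\sum_{l\le J}r_l^sN_l^{-1/2}+Cr_*^{s+\gamma}.$$
By (A.8), the sum is geometric, with ratio one exactly when $j$ is borderline. Its summand equals $n_x^{-\beta/(2\beta+p)}$ at scale $1$, and $r_*^{s+\gamma}=n_x^{-s_j/(2\beta\gamma+p)}$ at scale $r_*$. So the display is at most $Cn_x^{-\rho_j}$, with an extra factor $1+\log n_x$ if $j$ is borderline.

If a horizon $j<k$ is borderline, then $\rho_k<\rho_j$, which absorbs this factor. In every case the display is at most $C\Lambda_Tn_x^{-\rho_k}$.

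By (A.11), (A.1) and $\sum_lN_l^{-1/2}\le C$, the second bracket has conditional second moment at most $C\int e^2w_2$. Writing $\mathcal R_j(x)=\mathbb E(\widehat g_j(x)-g_j(x))^2$, we conclude that
$$\mathcal R_j(x)\le C\Lambda_T^2n_x^{-2\rho_k}+C\int\mathcal R_{j-1}(z\oplus x)\,w_2(z)\,dz .$$

If $n_x<1$, then $\mathcal R_j(x)=g_j(x)^2\le Cn_x^{-2\rho_k}$ trivially. Moreover, $n_{z\oplus x}\ge w_0(z)n_x$ and $2\rho_k\le2/3$. Induction on $j$ and Lemma 3.1 now give
$$\mathcal R_k(x)\le\varepsilon_x^2:=C\Lambda_T^2n_x^{-2\rho_k}\qquad\text{for all }x\text{ and }\phi.\tag{A.12}$$

**Step 3: quantiles and the forecast origin.** The density of $F_k(\cdot\mid x)$ is a mixture of the $q_\theta$, so it lies between $w_0$ and $w_1$. Also $U(x)=-Y+\int_{-Y}^Y1\{F_k(y\mid x)<\alpha\}\,dy$.

This indicator differs from the one in Algorithm 2 only if
$$|\widehat F_k(y\mid x)-F_k(y\mid x)|\ge|F_k(y\mid x)-\alpha|\ge c|y-U(x)|.$$
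By (A.12) and Chebyshev's inequality,
$$\mathbb E|\widehat U(x)-U(x)|\le\int\min\{1,C\varepsilon_x^2/(y-U(x))^2\}\,dy\le C\varepsilon_x .$$
The coverage error is at most $C|\widehat U(x)-U(x)|$. This proves the statements for fixed $x$.

The estimated functions use only the data up to time $T-p$. Given these data, $\mathbf X_T$ has density at most $\prod_iw_1(x_i)$. Integrating $\varepsilon_x^2$ and $\varepsilon_x$ against this bound, and using Lemma 3.1, proves the statements at $\mathbf X_T$. ∎

### A.4 Proof of Theorem 3.3

It suffices to show that every subsequence has a further subsequence along which the normalised risk is bounded away from zero. We pass to subsequences without comment. Take $\sigma_\pm=1$ in Lemma 3.1, and $\kappa=1/10$.

**Step 1: kernel sums.** Consider any sequence of models in $\mathcal P$ and of points $x\in[0,1]$. Let $W\ge0$ be bounded and supported on $[-1,1]$, with $\int W>0$. Put $W_t=W((x-X_t)/h)$.

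For $t\ge1$, Lemma 3.1 gives $\mathbb EW_t\asymp h$. Uniform ergodicity gives $|\mathrm{Cov}(W_t,W_{t+j})|\le Ch\varrho^j$ for some $\varrho<1$. Hence, along a subsequence,
$$(Th)^{-1}\sum_tW_t\ \text{ converges in probability to a positive constant.}\tag{A.13}$$

We use the martingale central limit theorem: a martingale difference array is asymptotically normal if its total conditional variance converges in probability to a constant and the conditional Lindeberg condition holds (Hall and Heyde, 1980, Corollary 3.1). Here (A.13) with $W=K^2$ gives the first condition. Bounded fourth moments give the second.

So, at finitely many points with disjoint windows, the variables $\sqrt{Th}\sum_tK_t(x)\epsilon_{t+1}/\sum_tK_t(x)$ converge jointly to independent non-degenerate normal variables.

**Step 2: the example.** Let $d\to0$ with $d\ge h^\beta$. Set
$$m^\circ(z)=\kappa d^\beta\sin(z/d),\qquad f(u)\propto f_0(u)\{1+\kappa d^\gamma\cos(u/d)\}.$$
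For $\lambda\in\{0,\kappa\}$ define
$$m(z)=m^\circ(z)+\lambda d\sum_{i=1}^3(i-2)\big(1-|z-x_i|/h\big)_+ .$$
We use $\lambda=\kappa$ only when $d=h^\beta$, so the model belongs to $\mathcal P$.

Choose $x_1,x_2,x_3\in[0,1]$, at least $1/10$ apart, with $m^\circ(x_i)=d\{\pi/2-\lambda(i-2)\}$. This is possible because $m^\circ$ has period $2\pi d$ and amplitude much larger than $d$.

Over a window, $m^\circ$ varies by $O(hd^{\beta-1})=o(d)$, since $h\le d^{1/\beta}$ and $\beta+1/\beta>2$. Thus
$$m(z)/d=\pi/2-\lambda(i-2)|z-x_i|/h+o(1)\qquad\text{for }|z-x_i|\le h.\tag{A.14}$$
Because $f$ is even and $|m-m^\circ|\le d$, we have, uniformly in $z$,
$$m_2(z)=A\{\sin(m(z)/d)+o(1)\},\qquad A=\kappa d^\beta\,\mathbb E\cos(\epsilon_1/d)\sim\tfrac12\kappa^2d^{\beta+\gamma}.\tag{A.15}$$
In particular, $m_2(x_i)=A(1+o(1))$ for each $i$.

**Step 3: the form of the bootstrap predictor.** Take $d=\max\{h^\beta,(Th)^{-1/2}\}$. We first show that, with probability tending to one,
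$$|\widehat m(z)-m(z)|\le Cd\sqrt{\log T}\;w_0(z)^{-1/2}\qquad\text{for all }z.\tag{A.16}$$
Let $C_0$ be a large constant. If $Thw_0(z)\le C_0\log T$, then (A.16) follows from truncation. The other $z$ satisfy $|z|\le C\log T$. For these, put $N=\sum_tK_t(z)$ and $M=\sum_tK_t(z)\epsilon_{t+1}$.

Binomial domination and Chernoff's bound give $N\ge cThw_0(z)$, except with probability $T^{-9}$. The innovations are centred and uniformly sub-Gaussian, so $\mathbb E\exp(vM-Cv^2N)\le1$ for every real $v$. Apply Markov's inequality for $v=\pm2^{-i}\sqrt{\log T}$, $0\le i\le\log_2T$, and then choose $2^i\asymp\sqrt N$. This gives $|M|\le C\sqrt{N\log T}$, except with probability $O(T^{-9})$.

A union bound over a $T^{-4}$-net, with the Lipschitz continuity of $K$, extends both bounds to all such $z$. The smoothing bias is at most $Lh^\beta$, and truncation cannot increase the error. This proves (A.16).

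By truncation, $\max_t|\hat\epsilon_t-\epsilon_t|\le C$ with probability tending to one, for either type of residual. On that event,
$$\sup_x\frac1T\sum_tw_0(\widehat m(x)+\hat\epsilon_t)^{-1/2}\le\frac CT\sum_te^{\epsilon_t^2/4+C|\epsilon_t|}=O_p(1).$$
Since $d$ is polynomially small and $\beta+\gamma<1$, we have $d\sqrt{\log T}=o(A)$. So replacing the outer $\widehat m$ in $\widehat m_2^{\rm FB}$ by $m^\circ$ costs $o_p(A)$. The addition formula for the sine gives, uniformly in $x$,
$$\widehat m_2^{\rm FB}(x)=A\big\{\hat a\cos(\widehat m(x)/d)+\hat b\sin(\widehat m(x)/d)+o_p(1)\big\},\tag{A.17}$$
where the random coefficients $\hat a,\hat b$ do not depend on $x$.

**Step 4: the bootstrap fails at one of three points.** Put $\vartheta_i=\widehat m(x_i)/d$. There are two cases.

- If $h^\beta\sqrt{Th}$ has a finite limit, take $\lambda=0$. By (A.14) and Step 1, the $\vartheta_i$ converge to independent non-degenerate normal variables.
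- If $h^\beta\sqrt{Th}\to\infty$, then $d=h^\beta$, and we take $\lambda=\kappa$. By (A.13) and (A.14), $\vartheta_i\to\pi/2-\kappa(i-2)c_i$ in probability, with constants $c_i\in(0,1]$.

In both cases the three limits are almost surely distinct modulo $2\pi$. Three distinct points of a circle are not collinear. Hence the function
$$D(\vartheta)=\min_{a,b}\max_i|a\cos\vartheta_i+b\sin\vartheta_i-1|$$
is positive and continuous at the limit, almost surely.

By (A.15) and (A.17), $\max_i|\widehat m_2^{\rm FB}(x_i)-m_2(x_i)|\ge cA$ with probability at least $1/2$ for large $T$. So the mean squared error at one of the three points is at least $cA^2$. Since $d\ge T^{-\beta/(2\beta+1)}$, we have $A\ge cT^{-s_2/(2\beta+1)}$. This proves the first claim.

**Step 5: the direct predictor.** Suppose first that $h^{s_2}\sqrt{Th}$ is bounded. Take $m=0$ and $f=f_0$, so that $m_2=0$. As in Step 1, $\sqrt{Th}\,\widehat m_2^{\rm D}(x)$ has a non-degenerate normal limit. The claim follows because $(Th)^{-1/2}\ge cT^{-s_2/(2s_2+1)}$.

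Suppose instead that $h^{s_2}\sqrt{Th}\to\infty$. Use the model of Step 2 with $d=h^\beta$ and $\lambda=\kappa$, so that $A\asymp h^{s_2}$. By (A.14) and (A.15),
$$m_2(z)=A\{\cos(\kappa|z-x_3|/h)+o(1)\}\qquad\text{for }|z-x_3|\le h.$$
Apply (A.13) with $W=K$ and with $W(v)=K(v)(1-\cos\kappa v)$. It shows that the kernel average of $m_2(X_t)$ at $x_3$ is at most $(1-c)A$, with probability tending to one.

The variables $K_t(x_3)\{X_{t+2}-m_2(X_t)\}$ are martingale differences along even $t$ and along odd $t$. They therefore contribute $O_p((Th)^{-1/2})=o_p(A)$ to $\widehat m_2^{\rm D}(x_3)$. With probability tending to one, the error at $x_3$ is at least $cA\ge cT^{-s_2/(2s_2+1)}$. This proves the second claim. ∎
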